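# Leading a Best-Response Teammate Without Short-Term Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that leads a best-response teammate to the best joint action of a fully cooperative game may have to accept short-term losses on the way. This paper asks for which sizes of the teammate's memory those losses can be avoided. We work in the model of Stone, Kaminka and Rosenschein, with rational payoffs and a teammate whose memory initially holds one repeated action. The sets of memory sizes that can occur are exactly the set of all positive integers and the sets that omit 1 and are context-sensitive in unary. For example, one fixed game can be led without loss precisely when the memory size is prime. Whether a given game can be led without loss at some memory size is undecidable. For one fixed game, testing a memory size given in binary is EXPSPACE-complete.

## 1 Introduction

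Imagine a new robot that joins an older one on a packing line. The two cannot communicate, but the older robot adapts to what it has recently seen its partner do. The newcomer knows a better way for the pair to work and would like to teach it by example. The operator agrees on one condition: output must never fall below its present level.

Stone, Kaminka and Rosenschein [1] formalized this kind of leading. *Agent A* is under our control, and *Agent B* best-responds to A's last few actions. They observe that A may have to accept payoffs below the current one, and they minimize the total cost of reaching the optimum. The operator's condition raises a different question. *For which memory sizes can A lead B to the optimum without a single round that is worse than the status quo?*

One might expect a threshold, or at worst a periodic pattern, since B only compares linear functions of action counts and both agents have the same payoffs. We show that there are just two restrictions. Success at memory 1 implies success at every memory, and the successful memory sizes can be recognized in nondeterministic linear space. Every set that obeys these restrictions occurs.

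Section 2 gives the definitions and a small example. Section 3 proves the characterization, and Section 4 draws its computational consequences. Section 5 discusses related work, and Section 6 concludes.

## 2 Formalism and Example

Let $M$ be a finite rational matrix. In each round A picks a row $a$, B picks a column $b$, and the team receives $m(a,b)$. The largest entry is $m^*$.

B has memory $k$ (called *mem* in [1]). Its *window* is the queue of A's last $k$ rows, so in each round one row enters and the oldest leaves. The *score* of column $b$ on window $h$ is $b(h)=\sum_{a\in h}m(a,b)$, counting multiplicity. B plays a column of highest score, breaking ties by lowest index. Until Section 3.6, B takes no random actions.

The initial window consists of $k$ copies of $a_0$, and B's response to it is $b_0$. Row $a$ is *safe* at column $b$ if $m(a,b)\ge m(a_0,b_0)$. An infinite sequence of rows *leads without loss* if every round is safe and all but finitely many rounds pay $m^*$. The *spectrum* $\mathrm{Spec}(M)$ is the set of $k$ for which such a sequence exists.

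For example, consider this matrix, whose status quo pays 20.

| | $b_0$ | $b_1$ | $b_2$ |
|---|---|---|---|
| $a_0$ | 20 | 0 | 11 |
| $a_1$ | 20 | 40 | 31 |
| $a_2$ | 0 | 0 | 50 |

Row $a_1$ is always safe, while $a_2$ is safe only at $b_2$. If a fraction $\rho$ of the window is $a_1$ and the rest is $a_0$, then B plays $b_2$ exactly when $9/20<\rho<11/20$. From then on, repeating $a_2$ keeps B at $b_2$. The spectrum thus consists of all positive integers except 1, 3, 5, 7 and 9. An extra unit of memory can either help or hurt.

## 3 Characterizing the Spectra

A set $X$ of positive integers is *context-sensitive* if a nondeterministic Turing machine accepts $\{1^k:k\in X\}$ in space $O(k)$. By Kuroda's theorem [2], this agrees with the definition by grammars.

**Theorem 1.** *A set $X$ of positive integers is the spectrum of a rational matrix if and only if either*

1. *$X$ contains every positive integer, or*
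2. *$1\notin X$ and $X$ is context-sensitive.*

*In the second case, a matrix can be computed from a linear-space machine for $X$, and its spectrum is $X$ however B breaks ties.*

A $1\times1$ matrix realizes the first case. We prove the two restrictions first and then construct matrices for the second case.

### 3.1 Teammate with 1-Step Memory

**Proposition 1.** *If $1\in\mathrm{Spec}(M)$, then $\mathrm{Spec}(M)$ contains every positive integer.*

*Proof.* Let $w_1,w_2,\dots$ lead without loss at memory 1, and put $w_0=a_0$. At memory $k$, repeat each row $k$ times. While A plays $w_i$, the window holds $j<k$ copies of $w_i$ and $k-j$ copies of $w_{i-1}$. Let $b$ be the response to $w_{i-1}$ alone, and let $b'$ be the actual response. If $j=0$, then $b'=b$. Otherwise
$$j\,[m(w_i,b')-m(w_i,b)]\ \ge\ (k-j)\,[m(w_{i-1},b)-m(w_{i-1},b')]\ \ge\ 0.$$
So each round pays at least as much as the round it repeats. ∎

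### 3.2 Longer Teammate Memory

**Proposition 2.** *Every spectrum is context-sensitive.*

*Proof.* There are finitely many windows of length $k$. Hence $k\in\mathrm{Spec}(M)$ exactly when safe rounds lead from the initial window to a cycle of windows on which every round pays $m^*$. A machine can guess these rounds while storing two windows, in space $O(k)$. ∎

For the converse, we use the window as the tape of a machine. B sees only counts, but a little order can be recovered from counts. If A's rows are the arcs of a walk in a graph, their incidence vectors telescope, revealing where the remembered part of the walk begins and ends. We therefore first express computation through constraints on those two ends.

A *relay system* has a finite set $Z$ of letters, two of which are called $z_0$ and $z_1$, with the following structure.

- Every letter has a *grade* in $\mathbb Z_5$, and every letter but $z_0$ has a *class* in $\{1,\dots,5\}$. The letter $z_0$ has grade 0, and $z_1$ has grade 1 and class 1.
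- There is a set of *arcs* $r\to r'$, each raising the grade by 1. No arc touches $z_0$ or enters $z_1$.
- Some ordered pairs $(p,q)$ of distinct letters are *legal*, including $(z_0,z_1)$. Each legal pair is either *opening*, meaning $p=z_0$, or *working*, meaning $p,q\ne z_0$ and $\mathrm{grade}(q)=\mathrm{grade}(p)+3$.
- Some letters are *accepting*.

A *run of width $K$* is a walk $z_1\to z_2\to\dots\to z_T$ in which $(z_0,z_t)$ is legal for $t\le K$ and $(z_{t-K},z_t)$ is legal for $t>K$. It *accepts* if $T>K$ and $z_T$ is accepting. The *load* of a sequence of classes $c_1,\dots,c_K$ is
$$K+2\,\#\{t: c_t\in\{1,3\}\}.$$
The load of a run is that of its first $K$ classes.

**Lemma 1.** *For every context-sensitive $X$ one can construct a relay system with these properties.*

*(a) Every accepting run has its load in $X$.*

*(b) Suppose $K\ge8$, $K\equiv3\pmod5$, $c_1=1$, and $c_1,\dots,c_K$ has its load in $X$. Then some accepting run of width $K$ has classes $c_1,\dots,c_K$, repeated periodically.*

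*(c) Some working pair has an accepting second letter.*

*Proof.* We use the standard tiling encoding of computation [3]. Take a nondeterministic machine on a circular tape $\#,c_2,\dots,c_K$. It starts on $\#$ in state $s_0$ and moves left or right at each step. Reading $\#$ as class 1, it can reach its accepting state exactly when the load is in $X$. Such a machine exists because the load is at most $3K$.

Write tiles as (left, bottom, top, right). For states $s,s'$ and tape symbols $a,a'$, take

- copies $(-,a,a,-)$;
- receivers $(\overrightarrow s,a,(s,a),-)$ and $(-,a,(s,a),\overleftarrow s)$;
- moves $(-,(s,a),a',\overrightarrow{s'})$ and $(\overleftarrow{s'},(s,a),a',-)$, for the right and left transitions respectively;
- accepting tiles $(-,(s,a),a,-)$, for the accepting state $s$.

The letters are $z_0$, $z_1$, and all triples (tile, grade, class). The letter $z_1$ has top $(s_0,\#)$, right side $-$, and no bottom. Subject to the restrictions in the definition, $r\to r'$ is an arc when the right of $r$ equals the left of $r'$, and $(p,q)$ is a working pair when the top of $p$ equals the bottom of $q$. For $q\ne z_1$, the pair $(z_0,q)$ is legal when the bottom of $q$ is the tape symbol $\mathrm{class}(q)$. Property (c) is immediate.

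For (a), the grades force $K\equiv3\pmod5$, so $K\ge3$. Associate position $t$ with tape cell $t\bmod K$. If $z_t$ has a head on its bottom, then $t>K$, and $z_{t-K}$ is either $z_1$ or a receiver. In the latter case there is a matching move at position $t-K\pm1<t$. Thus every head traces back to $z_1$. Each head has at most one successor, so all moves lie on one chain of increasing positions. Copies and receivers preserve tape symbols, so this chain is a computation of the machine. It accepts if the run does.

For (b), take an accepting computation. Put its moves, followed by the accepting tile, at positions $t_1=K+1$ and $t_{i+1}=t_i+K\pm1$, with the sign given by the direction of move $i$. Put receivers at the corresponding positions $t_i\pm1$ and copies elsewhere. These positions are distinct because $K\ge8$. Give position $t$ the grade $t\bmod5$ and the prescribed class. ∎

### 3.3 The Payoff Matrix

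Fix a context-sensitive $X$ with $1\notin X$, and its relay system. Put
$$C=2000,\qquad \delta=10^{-7},\qquad m^*=10^4.$$

The matrix has rows $a_0$ and $a^*$, a column $b_0$, and several *modules*, each with its own rows and columns. There is one main module, and one small module for each $n\in X$ below 100. A row other than $a^*$ is *foreign* to a module if it does not belong to it. Certain columns are *exits*, and they pay $m^*$ on $a^*$. We set $m(a_0,b_0)=0$, so safe means nonnegative. **Every unspecified entry is $-C$.**

**Main rows.** There are two *anchors* $u,v$, each forming a class of its own. The other main rows are *cells*:

- one *blank* of each class $1,\dots,5$;
- a *seed* of class 1;
- one row for each arc $r\to r'$, having the class of $r'$.

A window is *clean* if it has only main rows and its classes can be partitioned into blocks $\{u,v,1,2\}$ and $\{u,v,3,4,5\}$. The length of a clean window is then the load of its cells.

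We define several functions on main rows and sum them over windows, with foreign rows contributing zero.

Let $\partial(r\to r')=e_{r'}-e_r\in\mathbb Z^Z$ and $\partial(\text{seed})=e_{z_1}-e_{z_0}$, and let $\partial=0$ on anchors and blanks. Let $\eta(u)=1$ and $\eta(v)=-1$, with $\eta=0$ on cells. The functions $f_1,\dots,f_5$ depend only on the class:

| | $u,v$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $f_1$ | 30 | −40 | −20 | −20 | −20 | −20 |
| $f_2$ | 30 | −20 | −40 | −20 | −20 | −20 |
| $f_3$ | 30 | −30 | −30 | −40 | −10 | −10 |
| $f_4$ | 30 | −30 | −30 | −10 | −40 | −10 |
| $f_5$ | 30 | −30 | −30 | −10 | −10 | −40 |

A window of main rows is clean exactly when $\eta$ and all $f_c$ vanish on it. Indeed, in terms of class counts these equations say that $n_1=n_2$, $n_3=n_4=n_5$ and $n_u=n_v=n_1+n_3$.

Finally, let $\beta=3/2$ on arcs and $\beta=3f_1$ on the other main rows. Since $\beta\ge3f_1$, we have $\beta(h)\ge0$ on clean windows.

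Column $b_0$ pays $-1$ on arcs and 0 on the other main rows.

**Traps.** For each $c\in\{1,\dots,5\}$, each $\sigma\in\{-2,2\}^Z$ and each sign, the main module has two columns, paying
$$\beta+f_c+\langle\sigma,\partial\rangle\pm1000\eta\quad\text{on all main rows},$$
$$\beta-f_c+\langle\sigma,\partial\rangle\pm1000\eta\quad\text{on main rows other than arcs}.$$
A trap pays between 1060 and 1120 on one anchor and is negative on every other row.

**Gates.** For each legal pair $(p,q)$, define $\pi\in\mathbb Q^Z$ by $\pi_p=-2$ and $\pi_q=2+\delta$. If the pair is working, put $\pi_r=-1$ on letters of grade $\mathrm{grade}(p)+2$. Put $\pi_r=1$ on all remaining letters.

The main module's column $G_{p,q}$ pays $\beta+\langle\pi,\partial\rangle$ on main rows, reduced by 1 on blanks if the pair is working. It pays $-C-1$ on foreign rows. It is an exit if the pair is working and $q$ is accepting. Its entries on main rows lie in $[-125,90]$. Anchors are safe at every gate, and blanks and the seed are safe at none.

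**Small module $n$.** Its rows are $d_0,\dots,d_n$. Column $b_0$ pays 0 on $d_0,\dots,d_{n-1}$. The module's columns are

- a *guard* for each $i$, paying 1 on $d_i$ and $-\delta$ on the other $d_j$;
- a column $D$, paying $1/n$ on $d_0,\dots,d_{n-1}$ and 0 on $d_n$;
- an exit $D'$, paying $1/n$ on $d_1,\dots,d_n$, $-1/4$ on $d_0$, and $-C-1/4$ on foreign rows.

From now on, *safe play* starts at the initial window, uses only safe rounds, and has not yet used $a^*$. B may choose any best response.

**Lemma 2.** *A can lead without loss if and only if some safe play makes B choose an exit.*

*Proof.* Exits exist by Lemma 1(c). Only $a^*$ can earn $m^*$, and it is safe only at exits. Conversely, suppose B chooses an exit $g$, and let A play $a^*$ forever. When a row $o\ne a^*$ leaves, the lead of $g$ over any non-exit $g'$ grows by $m^*+C-(g(o)-g'(o))>0$. When $a^*$ leaves, nothing changes. So B always chooses an exit. ∎

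### 3.4 Analysis of the Main Module

Call a window *doomed* if some trap strictly outscores every column that is not a trap.

**Lemma 3.** *In safe play, if B plays a trap and the entering and leaving rows differ, then the new window is doomed. Consequently, all windows after a doomed one are doomed.*

*Proof.* Let $T$ be the trap. The entering row $w$ is an anchor with $T(w)\ge1060$. Let $o\ne w$ leave, and let $g$ be any non-trap. If $o$ is a main row, then $T(w)-T(o)>1060$ and $g(w)-g(o)\le215$. If $o$ is foreign, then $T(w)-T(o)\ge1060+C$ and $g(w)-g(o)\le91+C$. So $T$, which was a best response, moves strictly ahead of $g$. If instead $o=w$, all scores are unchanged. ∎

Let $F$ count the foreign rows in $h$, and put $U(h)=\beta(h)+2\|\partial(h)\|_1$. The coordinates of $\partial(h)$ are integers with sum zero, so
$$G_{p,q}(h)=U(h)-\Delta+\delta\,\partial(h)_q-(C+1)F \tag{1}$$
for an integer $\Delta\ge0$. Here $\Delta=0$ exactly when $\partial(h)$ is a nonnegative multiple of $e_q-e_p$ and, for a working pair, $h$ has no blanks. We say that $h$ *fits* $(p,q)$ if it is clean and $\Delta=0$.

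**Lemma 4.** *If $h$ fits $(p,q)$ and $\partial(h)=e_q-e_p$, then $G_{p,q}$ is the unique best response.*

*Proof.* It scores $\beta(h)+4+\delta>0$. Traps score at most $\beta(h)+4$, other gates at most $\beta(h)+3+\delta$, and the remaining columns at most 0. ∎

With a long memory, A might try to amplify the $\delta$ term in (1) by playing many seeds. The next lemma rules this out.

**Lemma 5.** *In safe play that has used no arc, any window at which a gate is a best response is clean and has at most 1000 seeds. That gate is not an exit.*

*Proof.* Let $h$ have $\lambda$ seeds, and put $E=\max_c|f_c(h)|+1000|\eta(h)|$. The best trap scores
$$W=\beta(h)+4\lambda+E-CF.$$
Comparison with (1) gives
$$\Delta+E+F\le\delta\lambda. \tag{2}$$
It suffices to show that $\lambda\le1000$. The three integers on the left of (2) then vanish, so $h$ is clean. A clean window without arcs contains a blank, so $\Delta=0$ excludes working pairs.

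We use induction on time. By (2), $h$ is not the initial window. Consider the column B played in the preceding round.

*Case 1: a trap.* Since $h$ is not doomed, Lemma 3 shows that the counts did not change. The induction hypothesis applies.

*Case 2: a gate.* The previous window had at most 1000 seeds, and the seed was unsafe.

*Case 3: any other column.* It pays at most 0 on main rows and at most 1 on foreign rows, so its score was at most $F+1$. No trap scored more, and one round raises a trap's score by at most 3120. Thus $W\le F+3121$. Since $\beta(h)=3f_1(h)\ge-3E$, we obtain
$$4\lambda\le3121+(C+1)(E+F)\le3121+\lambda/2.$$
Hence $\lambda\le1000$. ∎

**Lemma 6.** *Let $h$ be clean with $\|\partial(h)\|_1\le2000$. Suppose an anchor or arc $w$ enters, $o$ leaves, and the new window $h'$ is not doomed. Then either $w=o$ is an anchor, or $w$ is an arc, $o$ is a cell, and $h'$ fits a legal pair.*

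*Proof.* On $h'$, gates score less than $U(h')+1/2$, small-module columns score less than 0, and $b_0$ scores at most 0.

Suppose $w\ne o$ and one of them is an anchor. Then $\eta(h')\ne0$, $f_1(h')\ge-70$ and $U(h')\ge-210$. Some trap scores at least $U(h')+930$, so $h'$ would be doomed.

Suppose $w$ is an arc and $o$ is a cell of class $c$. Then $U(h')\ge\beta(h')\ge\beta(h)\ge0$ and $b_0(h')<0$. Some trap scores $U(h')+f_c(h')$. Here $f_c(h')=f_c(w)+40$ is at least 10 unless $w$ has class $c$. So $w$ has class $c$, the window $h'$ is clean, and this trap scores $U(h')$. Some gate must score at least as much, and by (1) it has $\Delta=0$. ∎

A can still replace a departing arc by itself, which leaves B's counts unchanged and could desynchronize the tape. The grades make this fatal.

**Lemma 7.** *If safe play makes B choose an exit of the main module, then $k\in X$.*

*Proof.* No window up to that time is doomed. By Lemma 5, A plays an arc before that time. Arcs are safe only at gates, so the first arc $r\to r'$ is played at a clean window with at most 1000 seeds.

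By Lemma 6, the next window fits a legal pair. If it has $\mu$ seeds, then
$$\partial=\mu(e_{z_1}-e_{z_0})+e_{r'}-e_r.$$
We cannot have $\mu=0$, because $(r,r')$ is neither opening nor working. Only one coordinate may be positive, so $\mu=1$ and $r=z_1$.

We now follow the cells of the window, from oldest to newest. In every situation below, Lemma 4 determines B's gate and Lemma 6 applies. A departing anchor is therefore replaced by itself, and we ignore those rounds. A departing cell is replaced by an arc $r\to r'$.

*Stage I.* The cells are one seed and some blanks, in any order, followed by the arcs of a walk $z_1\to\dots\to z_t$. Here $t\ge2$, and every $(z_0,z_i)$ is legal. This describes the window after the first arc. B plays $G_{z_0,z_t}$, which is not an exit.

If a blank leaves, the new vector is $e_{z_t}-e_{z_0}+e_{r'}-e_r$. It may have only one negative coordinate. So $r=z_t$, the pair $(z_0,r')$ is legal, and Stage I continues.

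If the seed leaves, the new vector is $e_{z_t}-e_{z_1}+e_{r'}-e_r$. Its $z_1$ coordinate is negative. So the pair it fits is working, no blanks remain, and $r\in\{z_1,z_t\}$. If $r=z_1$, the pair would be $(z_1,r')$, whose grades differ by 1. Thus $r=z_t$.

With $K=t$ and $z_{K+1}=r'$, we now have a run of width $K\equiv3\pmod5$. Its first $K$ classes were those of the cells of a clean window, so its load is $k$.

*Stage II.* The cells are the last $K$ arcs of a run of width $K$ and load $k$, say $p\to p'\to p''\to\dots\to q$. Relative to $p$, the letters $p,p',p'',q$ have grades $0,1,2,3$. B plays $G_{p,q}$. If this is an exit, the run accepts, and $k\in X$ by Lemma 1(a).

Otherwise, when $p\to p'$ leaves, the vector becomes $e_q-e_{p'}+e_{r'}-e_r$.

*Case 1: $r=q$.* Then $(p',r')$ is legal, the run is extended, and Stage II continues.

*Case 2: $r\ne q$ and $r'\ne p'$.* Nothing cancels, so fitting a pair requires $r=p'$ and $r'=q$. The grades exclude this arc.

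*Case 3: $r'=p'$.* The vector is $e_q-e_r$, where $r$ has relative grade 0. B plays $G_{r,q}$, which is not an exit because $q$ is not accepting. The next cell to leave is $p'\to p''$, and removing it gives
$$e_q-e_r+e_{p'}-e_{p''}.$$
The entering arc must cancel two of these four coordinates, so it goes from $\{q,p'\}$ to $\{r,p''\}$. The grades allow only $p'\to p''$. At $G_{r,q}$ that arc pays $3/2-1-1<0$. So this case cannot lead to an exit.

An exit is therefore chosen only in Stage II. ∎

**Lemma 8.** *If $k\in X$ and $k\ge100$, some safe play makes B choose an exit.*

*Proof.* The interval $(k/5,k/4]$ contains five consecutive integers. Choose one of them, $N$, with $K=k-2N\equiv3\pmod5$. Form a clean window of length $k$ from $5N-k\ge1$ blocks of size four and $k-4N$ blocks of size five. Use anchors, blanks and exactly one seed, with the seed last. Let $c_1=1$, and let $c_2,\dots,c_K$ be the classes of the blanks in order. The load is $k$, so Lemma 1(b) supplies an accepting run.

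A first plays this window. On the completed window, every main column scores at most $4+\delta$. Main columns pay at least $-940$ on the rows used. Hence, while $j\ge1$ copies of $a_0$ remain, they score at most $5+940j-Cj<0$. Small-module columns are also negative. So B plays $b_0$, and all $k$ rounds are safe.

Next, A replaces each departing anchor by itself and each departing cell by the next arc of the run. The classes match, so the window stays clean. By Lemma 4, B plays $G_{z_0,z_t}$ for $t\le K$ and then $G_{z_{t-K},z_t}$ for $t>K$, where $z_t$ is the latest letter reached. Anchors pay 90, and the next arc pays $3/2+1-(2+\delta)>0$. The last gate is an exit. ∎

### 3.5 Analysis of the Small Modules

**Lemma 9.** *Safe play can make B choose the exit of small module $n$ if and only if $k=n$.*

*Proof.* If $k=n$, let A play $d_0,\dots,d_n$. The unique best response is $b_0$ while $a_0$ remains in the window, then $D$, and then $D'$. Every round is safe.

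Conversely, let $h$ be the first window at which $D'$ is a best response. Let $h_i$ count the copies of $d_i$, let $H=\max_i h_i$, and let $F$ count the rows foreign to this module. On any window, the best guard scores at least
$$(1-\delta n)H-CF. \tag{3}$$
Comparing with $D'$ gives
$$\frac1n\sum_{i\ge1}(H-h_i)+\frac{h_0+F}{4}\le\delta nH.$$
Since $\delta n^2<10^{-3}$, we have
$$h_i\ge0.99H\quad(i\ge1),\qquad h_0+F\le0.01H. \tag{4}$$
In particular $H\ge1$, so $h$ is not the initial window. Mark quantities for the previous window by a superscript minus. Let $g\ne D'$ be the column played there, $w$ the entering row, and $o$ the leaving row.

*Case 1: $g$ is a guard.* Then $g(w)-D'(w)\ge1/2$, and $g(o)-D'(o)\le1/4$ unless $o=w$. So $g$ stays strictly ahead of $D'$, a contradiction.

*Case 2: $g=b_0$.* Then $w\ne d_n$, so $h_n^-\ge h_n\ge F+1\ge F^-$. Hence $g(h^-)\le-CF^-$. By (3), a guard scored more.

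*Case 3: $g$ belongs to another module.* Then $w$ is foreign to this one, so $F^-\le F$ and $H^-\ge H$. Hence $g(h^-)\le CF^--CH\le-CF^-$. Again a guard scored more.

*Case 4: $g=D$.* Comparing $D$ with (3) gives $h_0^-\ge0.99H^-$. Since $n\ge2$, one of $d_1,d_2$ is not $w$, so $H^-\ge0.99H$. Therefore
$$0.98H\le h_0^-\le h_0+1\le0.01H+1.$$
This forces $H=1$, and (4) gives $k=n$. ∎

*Proof of Theorem 1.* Propositions 1 and 2 give necessity. For the matrix of Section 3.3, Lemmas 2, 7 and 9 give $\mathrm{Spec}(M)\subseteq X$, and Lemmas 2, 8 and 9 give the reverse inclusion. The construction is effective, and none of these lemmas uses the tie-breaking rule. ∎

### 3.6 Teammate Non-Determinism

Suppose that B plays a uniformly random column with a fixed rational probability $\epsilon<1$. As in [1], evaluate each round by its expected payoff
$$EV(a,b)=(1-\epsilon)\,m(a,b)+\epsilon\,\bar m(a),$$
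where $\bar m(a)$ is the average of row $a$. Define safety and the optimum using $EV$.

The matrices $M$ and $EV$ have the same best responses. They also have the same row averages, so $M\mapsto EV$ is a bijection on rational matrices of each size. Theorem 1 therefore holds unchanged for expected payoffs.

## 4 Computational Consequences

Primality can be tested in linear space from unary input. So in one fixed game, A can lead without loss exactly when B's memory is prime. In general, there is no algorithm for finding out whether a suitable memory exists.

**Corollary 1.** *Given a rational matrix $M$, it is undecidable whether $\mathrm{Spec}(M)$ is nonempty. This remains true under the promise that the spectrum is empty or contains all sufficiently large integers. The least element of a nonempty spectrum has no computable bound in the encoding length of $M$.*

*Proof.* Given a Turing machine, let $X$ be the set of $k\ge2$ such that it halts on empty input within $k$ steps. This set is context-sensitive, so Theorem 1 reduces the halting problem to ours. Membership in a spectrum is decidable, so a computable bound would decide nonemptiness. ∎

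Even for a given memory, the space used in Proposition 2 cannot be made polynomial in the number of digits of $k$.

**Corollary 2.** *There is a fixed rational matrix $M$ for which deciding whether $k\in\mathrm{Spec}(M)$, with $k$ in binary, is EXPSPACE-complete.*

*Proof.* Membership follows from Proposition 2 and Savitch's theorem. By padding, there is an EXPSPACE-complete set $Y$ of nonempty binary words that is decidable in space $O(2^{|w|})$. The integers with binary expansion $1w$, for $w\in Y$, form a context-sensitive set that omits 1. Apply Theorem 1. ∎

## 5 Related Work

The model comes from Stone, Kaminka and Rosenschein [1], who compute minimum-cost sequences and study their lengths. Their journal article with Kraus and Agmon [4] shows that minimizing cost is NP-hard when the memory is part of the input. Agmon and Stone [5] consider several teammates, where the optimum may be unreachable. With one teammate it is always reachable, so the obstruction studied here comes entirely from the ban on losses.

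The closest recent work is by Ahmadi, Blum, Chakarov and Dutz [6], who maximize total payoff against count-based learners in general-sum games. They give dynamic programs for limited memory and prove NP-hardness against a best responder with unlimited memory. Their Proposition 5 uses pairs of opposite columns to enforce linear equations on action counts, and our traps use the same device. In their setting the optimizer's payoffs can be chosen independently of the learner's. Here a single matrix must determine both B's responses and A's safe actions, for all memory sizes at once.

Zhang, Du and Dong [7] also ask where a player can steer a learner. Their learners follow continuous-time regularized dynamics, and their controller has no payoff constraint. To our knowledge, no earlier work characterizes the memory sizes at which a leading task is feasible.

The tiles in Lemma 1 are classical [3]. The word *spectrum* is borrowed from logic, where Jones and Selman [8] characterized by a complexity class the sets of sizes of finite models of a first-order sentence. Fixing the local rules and giving only a size as input, as in Corollary 2, follows Gottesman and Irani [9]. The new step is to enforce such rules with a common-payoff game, starting from a constant history.

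## 6 Conclusion and Future Work

We have determined which sets of memory sizes allow a best-response teammate to be led from a constant history without short-term losses. Apart from the special role of memory 1, the only restriction is the space needed to store the teammate's window.

Two questions remain. First, our matrices are large, and we do not know how few actions suffice for a spectrum that is not eventually periodic. Second, although the construction is independent of tie-breaking, it uses exact linear relations among payoffs. We do not know which spectra survive small perturbations of the matrix.
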